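\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of Convergence for a Randomized\\ Newton Method in Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Huynh and Engquist: on the torus, Newton's method with Gaussian noise scaled by a suitable power of the objective converges almost surely, and eventually quadratically, to the unique global minimizer. The proof rests on one inequality. The distance to the minimizer, truncated at a small radius, contracts in expectation from every state. Summing a geometric series then gives both the convergence and its rate, without stopping times, martingale theorems or Gaussian tail estimates.
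\end{abstract}

\section{Introduction}
Newton's method converges quadratically near a nondegenerate minimizer, but on a nonconvex function it is just as readily attracted to other critical points. Added noise lets the iterates escape from them. The difficulty is to keep enough noise for a global search without losing the fast local rate.

Stochastic Newton and quasi-Newton methods are analyzed in \cite{Boyer2023,Roosta2019,Wang2017}, among other works, typically under convexity assumptions or with a stationary point as the goal. The annealing results \cite{Geman1986,Chiang1987} do reach the global minimum, but they require the noise to decrease very slowly in time.

Faster convergence is possible when the noise depends on the current value of the objective. For gradient descent with such noise, Wojtowytsch \cite{Wojtowytsch2023} proved almost sure convergence to the global minimum at a linear rate, and Bao, Chen and Shao \cite{Bao2025} obtained linear convergence for nearly convex functions. A derivative-free method is studied in \cite{Engquist2024}. Huynh and Engquist \cite{Huynh2026} treated Newton's method and proved almost sure quadratic convergence when the minimum value is known.

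Their proof is the only one of that theorem known to us. Like the argument in \cite{Wojtowytsch2023}, it follows the visits of a trajectory to a neighborhood of the minimizer. It bounds the entrance time, uses a Gaussian tail estimate and an infinite product to trap the iterates in shrinking balls with positive probability, and handles separately the paths that never exit. The strong Markov property at successive entrance and exit times joins these pieces.

We replace all of these steps by one contraction estimate for the truncated distance to the minimizer. The tools are not new. Truncating a distance, so that contraction at short range and a chance of approach from long range give a single inequality, is a device we take from Hairer and Mattingly \cite{Hairer2008}; see also \cite{Hairer2011}. They compare two copies of a Markov process. Here one copy rests at the minimizer, so no coupling is needed. Passing from geometric decay in mean to geometric decay along paths is standard in stochastic stability \cite{Kushner1967}; see also \cite{Tarlowski2024}. Our contribution is the observation that these two ideas give the whole theorem of \cite{Huynh2026}, including the quadratic rate.

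The next section states the assumptions and gives the proof, which invokes no result from the works above. We first derive the classical estimate for one Newton step, then prove the contraction, and finally deduce the theorem.

\section{Statement of Results and Proofs}
We work on the flat torus $\T^d$, and vectors of $\R^d$ are added to its points modulo the periods. The Hessian of the objective $f$ is denoted by $H$, and $\norm{\cdot}$ is the Euclidean norm or the associated operator norm.

\subsection*{Assumptions}
The hypotheses are those of \cite{Huynh2026}.
\begin{itemize}
\item[\textbf{A1}] The function $f\in C^2(\T^d)$ attains its minimum at exactly one point $x^*$, and $f(x^*)=0$.
\item[\textbf{A2}] For some $r_0,m,L>0$ and all $x,y\in B_{r_0}(x^*)$,
\begin{gather*}
H(x)\succeq mI_d,\qquad \norm{H(x)-H(y)}\leq L\norm{x-y}.
\end{gather*}
\end{itemize}
We may take $r_0$ so small that $B_{r_0}(x^*)$ is isometric to a Euclidean ball. Let $\rho(x)$ be the distance on $\T^d$ from $x$ to $x^*$. Then $\rho(x^*+v)\leq\norm{v}$ for all $v\in\R^d$, with equality if $\norm{v}<r_0$.

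Fix $\alpha>\frac12$, and for $x\in\T^d$ and $z\in\R^d$ put
\begin{gather*}
T(x):=\begin{cases}
x-H(x)^{-1}\nabla f(x), & \det H(x)\neq0,\\
x, & \det H(x)=0,
\end{cases}
\qquad
\Phi(x,z):=T(x)+f(x)^\alpha z.
\end{gather*}
The randomized Newton method of \cite{Huynh2026} is
\begin{gather}\label{eq:scheme}
X_{n+1}=\Phi(X_n,Z_n),\qquad n\geq0,
\end{gather}
where $Z_0,Z_1,\ldots$ are independent copies of $Z\sim N(0,I_d)$. We use the constants
\begin{gather*}
M_0:=\max_{x\in\T^d}\norm{H(x)},\qquad C_0:=\frac{L}{2m},\qquad K_0:=\left(\frac{M_0}{2}\right)^\alpha.
\end{gather*}

The first lemma is the textbook Newton estimate \cite{Nocedal2006} with the noise term added, as in \cite{Huynh2026}.

\begin{lemma}[One step near the minimizer]\label{lem:local}
If $\rho(x)<r_0$ and $z\in\R^d$, then
\begin{gather*}
\rho(\Phi(x,z))\leq C_0\,\rho(x)^2+K_0\,\rho(x)^{2\alpha}\norm{z}.
\end{gather*}
\end{lemma}
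\begin{proof}
Take coordinates with $x^*=0$, so that $\rho(x)=\norm{x}$. Since $f(0)=0$ and $\nabla f(0)=0$, Taylor's theorem gives $f(x)^\alpha\leq K_0\norm{x}^{2\alpha}$ and $\nabla f(x)=\int_0^1H(tx)x\,dt$. By \textbf{A2},
\begin{align*}
\norm{x-H(x)^{-1}\nabla f(x)}
&=\norm{H(x)^{-1}\int_0^1\bigl(H(x)-H(tx)\bigr)x\,dt}\\
&\leq\frac{L}{m}\norm{x}^2\int_0^1(1-t)\,dt=C_0\norm{x}^2.
\end{align*}
The triangle inequality finishes the proof.
\end{proof}

Because $2\alpha>1$, we can fix $r\in(0,r_0)$ with
\begin{gather}\label{eq:radius}
C_0r+K_0r^{2\alpha-1}\,\E{\norm{Z}}\leq\frac12.
\end{gather}
Define the truncated distance
\begin{gather*}
V(x):=\min\{\rho(x),r\}.
\end{gather*}
Outside $B_r(x^*)$ this function is already at its maximum. No step from there can increase it, however badly the Newton map behaves, and any chance of landing in the ball lowers its mean.

\begin{lemma}[Global contraction in mean]\label{lem:contraction}
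There is $\lambda\in[\frac12,1)$ such that
\begin{gather*}
\E{V(\Phi(x,Z))}\leq\lambda V(x),\qquad\forall x\in\T^d.
\end{gather*}
\end{lemma}
\begin{proof}
If $\rho(x)<r$, then Lemma \ref{lem:local} and \eqref{eq:radius} give
\begin{gather*}
\E{V(\Phi(x,Z))}\leq\E{\rho(\Phi(x,Z))}\leq\tfrac12\rho(x)=\tfrac12V(x).
\end{gather*}
The remaining states form the compact set $A:=\{\rho\geq r\}$, on which $V=r$ and, by \textbf{A1}, $f>0$. The function
\begin{gather*}
g(x,y):=\E{V(y+f(x)^\alpha Z)},\qquad (x,y)\in A\times\T^d,
\end{gather*}
is continuous by bounded convergence. It is everywhere less than $r$, because $V\leq r$ and $y+f(x)^\alpha Z$ falls in the open ball $\{V<r\}$ with positive probability. By compactness, $g\leq\lambda r$ for some $\lambda\in[\frac12,1)$. Taking $y=T(x)$ proves the claim for $x\in A$.
\end{proof}

We can now prove \cite[Theorem 2.1]{Huynh2026}, together with its extension to $\alpha>\frac12$.

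\begin{theorem}[Almost sure quadratic convergence]\label{thm:main}
Suppose that \textbf{A1} and \textbf{A2} hold and that $\alpha>\frac12$. From any starting point $X_0\in\T^d$, the iterates \eqref{eq:scheme} converge to $x^*$ almost surely. If $\alpha>1$, then almost surely, for every $Q>\frac{L}{2m}$, there is a finite random $N$ such that
\begin{gather}\label{eq:quadratic}
\rho(X_{n+1})\leq Q\,\rho(X_n)^2,\qquad\forall n\geq N.
\end{gather}
\end{theorem}
\begin{proof}
Since $Z_n$ is independent of $X_n$, Lemma \ref{lem:contraction} gives $\E{V(X_{n+1})}\leq\lambda\E{V(X_n)}$, and hence $\E{V(X_n)}\leq r\lambda^n$. Fix $\theta\in(\lambda,1)$. Then
\begin{gather*}
\E{\sum_{n\geq1}\left(\frac{V(X_n)}{\theta^n}+\frac{\norm{Z_n}}{n^2}\right)}
\leq r\sum_{n\geq1}\left(\frac{\lambda}{\theta}\right)^n+\E{\norm{Z}}\sum_{n\geq1}\frac1{n^2}<\infty.
\end{gather*}
Thus the random series converges almost surely. Fix a sample path on which it does. Its terms tend to zero, so $V(X_n)\leq\theta^n<r$ and $\norm{Z_n}\leq n^2$ for all large $n$. As $V=\rho$ wherever $V<r$, we have
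\begin{gather}\label{eq:pathwise}
\rho(X_n)\leq\theta^n\quad\text{and}\quad\norm{Z_n}\leq n^2\qquad\text{for all large }n.
\end{gather}
In particular $X_n\to x^*$. If $\alpha>1$, then Lemma \ref{lem:local} and \eqref{eq:pathwise} give, for all large $n$,
\begin{gather*}
\rho(X_{n+1})\leq\left(C_0+K_0\,n^2\theta^{(2\alpha-2)n}\right)\rho(X_n)^2.
\end{gather*}
The factor in parentheses tends to $C_0=\frac{L}{2m}$, which proves \eqref{eq:quadratic}.
\end{proof}

\begin{remark}\label{rem:tube}
In \cite{Huynh2026} the quadratic rate is expressed by the bound
\begin{gather}\label{eq:tube}
\rho(X_{N+k})\leq a_k\quad\forall k\geq0,\qquad\text{where } a_{k+1}=Qa_k^2.
\end{gather}
Theorem \ref{thm:main} gives this for any $Q>\frac{L}{2m}$ and any $a_0>0$, however small. Indeed, increase $N$ until $\rho(X_N)\leq a_0$ and apply \eqref{eq:quadratic} inductively.
\end{remark}

\begin{remark}\label{rem:alpha}
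The bounds \eqref{eq:pathwise} also give rates for $\frac12<\alpha\leq1$. If $1<q<2\alpha$, then by Lemma \ref{lem:local}, for all large $n$,
\begin{gather*}
\rho(X_{n+1})\leq\left(C_0\,\theta^{(2-q)n}+K_0\,n^2\theta^{(2\alpha-q)n}\right)\rho(X_n)^q,
\end{gather*}
and the factor tends to zero. The convergence is therefore superlinear, of every order below $2\alpha$.

Moreover, \eqref{eq:tube} remains true at $\alpha=1$, a case that the shrinking-ball argument does not reach \cite[Remark 2.2]{Huynh2026}. To see this, put $u_n:=n^3\rho(X_n)$. Then $u_n\to0$ by \eqref{eq:pathwise}, and for all large $n$,
\begin{gather*}
u_{n+1}\leq\frac{(n+1)^3(C_0+K_0n^2)}{n^6}\,u_n^2\leq Qu_n^2.
\end{gather*}
Induction from a sufficiently large $N$ gives $\rho(X_{N+k})\leq u_{N+k}\leq a_k$.
\end{remark}

\section{Conclusion and Future Directions}
We have derived the convergence theorem of Huynh and Engquist from the contraction in mean of a truncated distance. The only properties of the noise distribution that we used are that $\E{\norm{Z}}<\infty$ and that every nonempty open set has positive probability, so the theorem holds for any such distribution. The proof also gives a bound valid from the first step. If $D$ is the diameter of $\T^d$, then $\rho\leq(D/r)V$, and so $\E{\rho(X_n)}\leq D\lambda^n$ for every $n$ and every starting point.

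The constant $\lambda$ comes from compactness and may be very close to $1$, particularly in high dimension, because it reflects the chance of hitting a small ball in one step. It would be useful to identify objectives for which the Newton step helps the global search and gives a better constant. Another question is whether a similar contraction holds when the minimum value is unknown and must be estimated along the way.

\end{document}
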